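# Forget the Sign and You Can Forget the Slope: Folded Residual Augmentations for Normal Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a data augmentation scheme be tuned to the data in order to be efficient, and must a tuned scheme be fragile? Xu, Meng, and Yu raised this dilemma for residual augmentations. We show that it largely disappears, for conditionally independent scalar normal latent variables with given variances, if only the absolute values of the residuals are kept. The resulting folded augmentation is exact, and its parameter step is a coin toss. For any likelihood, a version that ignores the data carries at most 9/2 times the local augmented information of the best data-dependent componentwise additive residual, and 9/2 is sharp. For log-concave likelihoods and a normal or flat prior, folding at conditional modes gives a spectral gap within a logarithmic factor of the coordinatewise Gibbs sampler that integrates out every latent variable. This bound holds in finite samples, for every design and dataset with a proper posterior, and needs no smoothness of the likelihood. By contrast, we exhibit a probit dataset of size $n$ on which every interweaving of Lipschitz additive or multiplicative direct residuals needs order $\sqrt n/\log^3 n$ steps, whereas folding has relaxation time $O(\log n)$.

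**Key Words:** Collapsed Gibbs sampler; Interweaving; Log-concavity; Missing information; Probit regression; Uncertainty principle.

## 1. FOLDED RESIDUALS: A WAY AROUND A TRADE-OFF

### 1.1 THE PRICE OF A SLOPE

Let the missing data be $Y_{\rm mis}=(Y_1,\dots,Y_n)$ and the observed data be $Y_{\rm obs}=(y_1,\dots,y_n)$. Our main model is
$$Y_i\mid\theta\sim N(\eta_i,1),\qquad \eta_i=X_i\theta,\qquad p(y_i\mid Y_i,\theta)=g_i(Y_i),\tag{1.1}$$
independently over units $i$, with prior $p(\theta)$ on $\mathbb R^p$. Unequal variances can be removed by rescaling if they are known or conditioned upon. The model covers probit and censored regression, and generalized linear models with random intercepts and group-level covariates. The target, assumed proper, is
$$\pi(\theta)\propto p(\theta)\prod_iL_i(X_i\theta),\qquad L_i(\eta)=\int\phi(z-\eta)g_i(z)\,dz .$$
The integrals $L_i$ usually have no closed form.

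A data augmentation (DA) algorithm alternates between drawing some $\tilde Y_{\rm mis}$ given $\theta$ and drawing $\theta$ given $\tilde Y_{\rm mis}$. Its convergence rate $r$ satisfies (Liu, Wong, and Kong 1994)
$$1-r=\inf_{f\in L^2(\pi)}\frac{E\,{\rm var}\{f(\theta)\mid\tilde Y_{\rm mis}\}}{{\rm var}\,f(\theta)},\tag{1.2}$$
where all moments are posterior moments. We call $1/(1-r)$ the relaxation time.

Partial noncentering takes $\tilde Y_i=Y_i-b_i\eta_i$ (Papaspiliopoulos, Roberts, and Sköld 2007). The choices $b_i\equiv0$ and $b_i\equiv1$ give the sufficient and ancillary augmentations, which the ancillarity-sufficiency interweaving strategy (ASIS) of Yu and Meng (2011) combines. Xu, Meng, and Yu (2013), henceforth XMY, proposed the direct residual $Y_i-E(Y_i\mid\theta,y_i)$ and its multiplicative counterpart. After linearization, $b_i$ becomes a regression slope that depends on the unit, the data, and $\theta$.

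XMY identified three obstacles. The exact residual makes $\theta$ hard to draw. Relinearizing at the current $\theta$ destroys the stationary distribution. And a small error in a slope can turn a nearly independent sampler into a nearly frozen one. They closed by asking when data-dependent schemes can be pushed to full efficiency, and when one should settle for a data-free scheme such as ASIS.

Later work has sharpened the question. Zanella and Roberts (2021) found the best unit-by-unit choice between centering and noncentering for normal likelihoods. For other likelihoods, Ascolani and Zanella (2024) analyzed the centered sampler as $n\to\infty$ under a fixed model, and Papaspiliopoulos, Stumpf-Fétizon, and Zanella (2023) used local centering in place of integration. Standard DA deteriorates on imbalanced binary data (Johndrow et al. 2019; Ascolani and Zanella 2025). The calibration of Duan, Johndrow, and Dunson (2018) addresses this with a Metropolis step that evaluates the $L_i$.

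### 1.2 DISCARDING THE SIGNS

We propose the following iteration.

*Step 1.* Draw each $Y_i$ given $(\theta,y_i)$, as in standard DA.

*Step 2.* Draw a candidate $\theta'$ from a symmetric proposal, and put $\eta_i'=X_i\theta'$. Choose *pivots* $\xi_i$ by any rule that depends only on the data and the unordered pair $\{\theta,\theta'\}$. Form the mirror images $Y_i^*=2\xi_i-Y_i$.

*Step 3.* Move to $\theta'$ with probability $R/(1+R)$, where
$$R=\frac{p(\theta')}{p(\theta)}\prod_iR_i,\qquad R_i=\frac{\phi(Y_i-\eta_i')g_i(Y_i)+\phi(Y_i^*-\eta_i')g_i(Y_i^*)}{\phi(Y_i-\eta_i)g_i(Y_i)+\phi(Y_i^*-\eta_i)g_i(Y_i^*)}.\tag{1.3}$$

Step 3 is the exact draw of $\theta$ given the *folded residual augmentation*
$$\tilde Y_{\rm mis}=(\{\theta,\theta'\},U_1,\dots,U_n),\qquad U_i=|Y_i-\xi_i|.$$
The iteration is therefore a DA algorithm, reversible with respect to $\pi$, even though the pivots change at every iteration.

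Write $m_i=(\eta_i+\eta_i')/2$. We use two pivots. The *data-free pivot* is $\xi_i=m_i$. The *modal pivot* maximizes $\phi(z-m_i)g_i(z)$ over $z$. Neither involves a slope.

The data-free pivot shows why folding helps. Put $a_i=\phi(Y_i-\eta_i')/\phi(Y_i-\eta_i)$ and $w_i=g_i(Y_i^*)/g_i(Y_i)$. Then $R_i=(a_i+w_i)/(1+a_iw_i)$, or equivalently
$$\frac{R_i-1}{R_i+1}=-\frac{a_i-1}{a_i+1}\cdot\frac{w_i-1}{w_i+1}.\tag{1.4}$$
The first factor is small when holding $Y_i$ fixed is cheap, and the second is small when moving $Y_i$ is cheap. A unit resists the move only if both are expensive. Folding thus combines centering and noncentering separately within each unit, without having to decide which is better.

The ingredients have precedents. Step 3 is the rule of Barker (1965). Mirror images serve as antithetic draws in simulated likelihood (Durbin and Koopman 1997), as a symmetrizing device in bridge sampling (Meng and Schilling 2002), and as embedded spins in cluster algorithms (Evertz et al. 1991). Summing over several latent values inside an acceptance ratio appears in Neal (2011), Deligiannidis, Doucet, and Pitt (2018), and Andrieu et al. (2021). Our contribution is this particular two-point augmentation and the uniform guarantees below.

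### 1.3 WHY A BAD PIVOT CANNOT HURT

Let $\alpha_{\rm fold}(\theta,\theta')$ be the probability of accepting $\theta'$, averaged over Step 1. Let $\alpha_0$ be the same probability when the whole of $Y_{\rm mis}$ is kept. Let $\alpha_*=\pi(\theta')/\{\pi(\theta)+\pi(\theta')\}$ be its value when $Y_{\rm mis}$ is integrated out. For a fixed pair $\{\theta,\theta'\}$, define the affinity
$$B_i=\int\{p(u_i\mid\theta,y_i)\,p(u_i\mid\theta',y_i)\}^{1/2}du_i .$$
Then, for any pivots,
$$\alpha_0\le\alpha_{\rm fold}\le\alpha_*,\qquad \alpha_{\rm fold}\ge\alpha_*\prod_iB_i^2.\tag{1.5}$$

To prove this, put $A(u)=\pi(\theta)p(u\mid\theta,Y_{\rm obs})$ and define $A'$ likewise, so that
$$\pi(\theta)\alpha_{\rm fold}=\int \frac{AA'}{A+A'}\,du .$$
The function $(a,a')\mapsto aa'/(a+a')$ is concave and homogeneous of degree one. Marginalizing a variable can therefore only increase the integral, which gives the first two inequalities. The last is the Cauchy–Schwarz inequality $(\int\sqrt{AA'})^2\le\int(A+A')\int AA'/(A+A')$.

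By (1.2) and (1.5), no choice of pivots makes the sampler slower than its unfolded version with the same proposal.

Section 2 shows how much folding gains. Section 3 returns to the probit example of XMY and proves that signed residuals cannot match this gain. Section 4 lists open problems. The remaining proofs are in the appendices.

## 2. THEORETICAL GUARANTEES FOR FOLDING

### 2.1 WHAT THE BEST SLOPE CAN BUY

We begin with the augmented Fisher information, the local criterion used to choose working parameters (Meng and van Dyk 1997). Smaller is better.

Consider one unit and drop its index. An additive residual $Y-\rho(\eta)$ with slope $b=\rho'(\eta)$ has augmented-data score
$$S_b=(1-b)(Y-\eta)+b\,g'(Y)/g(Y).$$
For $b\ne0$, its second moment is taken to be infinite unless $\sqrt g$ is locally absolutely continuous, as is usual for Fisher information. With the pivot held fixed, the folded score is
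$$S_{\rm fold}=E\{Y-\eta\mid |Y-\xi|,\,y\}.$$
As $\theta'\to\theta$, the data-free pivot becomes $\xi=\eta$.

**Theorem 1.** *Let $g$ be any likelihood for which $Y$ has finite variance given $(\eta,y)$, and take all moments given $(\eta,y)$. For the data-free pivot and every real $b$,*
$$E S_{\rm fold}^2\le\min\Big\{ES_0^2,\ \tfrac92\,ES_b^2\Big\}.\tag{2.1}$$
*The constant $9/2$ in (2.1) cannot be reduced. For an arbitrary pivot,*
$${\rm var}\,S_{\rm fold}\le\min\Big\{{\rm var}\,S_0,\ \tfrac92\,{\rm var}\,S_b+\tfrac72(\xi-EY)^2\Big\}.\tag{2.2}$$

The proof, in Appendix A, uses Heisenberg's inequality. The folded score sees only the odd part of the root density, and odd functions obey an uncertainty inequality three times as strong as the general one.

Average (2.1) over $y_i$, multiply by $X_i^\top X_i$, and sum over units. The expected augmented information matrices then satisfy
$$I_{\rm fold}(\theta)\preceq\tfrac92\, I_{b_1,\dots,b_n}(\theta),$$
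even if each $b_i$ is chosen optimally for the unit, the data, and $\theta$. By this criterion, all possible tuning of slopes gains at most a factor $9/2$ over one scheme that is never tuned. Inequality (2.2) is the corresponding statement for the missing information. It needs only the approximate location of the regression function.

### 2.2 A FINITE-SAMPLE COMPARISON WITH COLLAPSING

Local information does not by itself bound a convergence rate. Under log-concavity we can bound the rate, and against a stronger benchmark: the *collapsed* sampler, which has no latent variables at all. Define
$$D_i=\log L_i(m_i)-\tfrac12\log\{L_i(\eta_i)L_i(\eta_i')\},\qquad D=\sum_iD_i .$$
Thus $D$ measures the curvature of the observed-data log-likelihood between $\theta$ and $\theta'$. It is nonnegative when the $g_i$ are log-concave, because marginals of log-concave functions are log-concave (Prékopa 1973).

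The benchmark draws a direction $v$ from a fixed distribution and then draws exactly from $\pi$ restricted to the line $\{\theta+tv\}$. Coordinate directions give the random-scan Gibbs sampler, and uniform directions give hit-and-run. Call its rate $r_*$. For $p=1$ it produces independent draws, so $r_*=0$.

The folded sampler uses the same directions. Write the prior as $e^{-V_0}$, and choose finite numbers $\Lambda_v$, $s_v$, and $\kappa$ such that
$$\Lambda_v\ge|Xv|^2+\sup_\theta v^\top\nabla^2V_0(\theta)v,\qquad s_v^2\ge\sup_{\rm lines}{\rm var}_\pi(t\mid{\rm line}),\qquad \kappa\ge\sup_v\Lambda_vs_v^2.\tag{2.3}$$
Propose $\theta'=\theta+\delta v$, where $\delta$ has density
$$q(\delta)\propto\frac{1\{|\delta|\le4s_v\}}{|\delta|+\Lambda_v^{-1/2}}.\tag{2.4}$$
This proposal tries all scales between the step size of standard DA and the width of the posterior.

**Theorem 2.** *In model (1.1), let each $g_i$ be log-concave and upper semicontinuous, and use the modal pivots.*

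*(a) For all $\theta$ and $\theta'$, we have $B_i\ge1-10D_i$. Consequently*
$$\alpha_{\rm fold}\ge(1-20D)\,\alpha_*.\tag{2.5}$$

*(b) Suppose also that $V_0$ is convex and twice continuously differentiable, and use the proposal (2.3)–(2.4). There is an absolute constant $c_0>0$ such that*
$$1-r_{\rm fold}\ \ge\ \frac{c_0}{\log(2+\kappa)}\,(1-r_*).\tag{2.6}$$

Appendices B and C contain the proofs. The constant $c_0$ does not depend on $n$, $p$, the design, the data, or the likelihoods. The likelihoods may differ between units and may be discontinuous.

The missing information does not appear in (2.5). A step over which the observed log-likelihood bends little is accepted almost as often as under exact integration, even if the complete-data log-likelihood bends enormously. In the proof, the logarithm in (2.6) enters only through the normalization of (2.4). The cost beyond Step 1 is one scalar convex minimization and two evaluations of $g_i$ per unit.

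For a normal prior with precision matrix $\Omega$, the variance inequality of Brascamp and Lieb (1976) allows $s_v^{-2}=v^\top\Omega v$. The proposal then needs no tuning, and we may take
$$\kappa=1+\lambda_{\max}(X\Omega^{-1}X^\top).$$
Ascolani and Zanella (2025) bound the mixing time of standard probit DA by a quantity linear in this $\kappa$. They show that order $\kappa/\log\kappa$ is attained when $p=1$. For $p=1$, Theorem 2 gives relaxation time $O(\log(2+\kappa))$ for every log-concave likelihood. With a flat prior, even a very crude value of $s_v$ suffices, since it enters through the logarithm.

### 2.3 OTHER LATENT DISTRIBUTIONS AND VARIANCE COMPONENTS

Reflection pairs a value that favors $\eta$ with a value that favors $\eta'$. Such a pairing does not need symmetry. Let $Y$ have density $f_\eta$, and put $\Delta=f_{\eta'}-f_\eta$. Given $Y$, draw $Y^*$ from the density proportional to $|\Delta|$ on the set where $\Delta$ has the sign opposite to $\Delta(Y)$. If $\Delta(Y)=0$, leave $Y$ unpaired. Keep only the unordered pair $U=\{Y,Y^*\}$.

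The weight of the pair at $\eta$ is proportional to
$$\frac{f_\eta(Y)g(Y)}{|\Delta(Y)|}+\frac{f_\eta(Y^*)g(Y^*)}{|\Delta(Y^*)|},$$
and $R_i$ is the weight at $\eta'$ divided by the weight at $\eta$. This ratio equals one whenever $g(Y)=g(Y^*)$. The pairing rule is symmetric in $\eta$ and $\eta'$, so exactness and (1.5) continue to hold.

As $\eta'\to\eta$, the rule uses $\partial_\eta f_\eta$ in place of $\Delta$. Let $I_{\rm fold}$ be the expected Fisher information of $(U,y)$ with this limiting rule held fixed. Let $I_b$ be that of $(Y-b\eta,y)$.

**Theorem 3.** *Let $f_\eta(z)=e^{-F(z-\eta)}$, where $F$ is convex and twice continuously differentiable on $\mathbb R$, and $F''-F'^2/2$ is bounded above. There is a constant $C_F$, depending only on $F$, such that*
$$I_{\rm fold}\le C_F\,I_b$$
*for every measurement model $p(y\mid Y)$ and every slope $b$ that does not depend on $y$.*

The proof is in Appendix D. The theorem covers variance components. If $Y=\tau Z$ with $Z$ standard normal, then $\eta=\log\tau$ is a location parameter for $\log|Y|$, and the sign of $Y$ can be retained along with $y$. Here $F(x)=e^{2x}/2-x$ up to a constant, so $F''=2F'+2\le F'^2/2+4$. In expected information, one data-free scheme is thus within an absolute constant of every family $Y_i/\tau^{b_i}$, however the $b_i$ are matched to the group sizes and to $\tau$.

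## 3. A THEORETICAL EXPLORATION VIA PROBIT REGRESSION

### 3.1 THE FOLDED SAMPLER

In the probit model of Albert and Chib (1993), $y_i={\rm sign}(Y_i)$. Here $L_i$ is available in closed form, so the example serves as a test case for comparing augmentations.

The modal pivot is $y_i\max(y_im_i,0)$, a two-piece linear function of the kind XMY suggested for approximating the regression curve. It yields the same $R_i$ as the data-free pivot. The two pivots coincide when $y_im_i\ge0$, and otherwise both mirror images have the wrong sign. Formula (1.3) becomes
$$R_i=\begin{cases}1,&{\rm sign}(\eta_i+\eta_i'-Y_i)=y_i,\\[2pt] \phi(Y_i-\eta_i')/\phi(Y_i-\eta_i),&\text{otherwise.}\end{cases}$$
We simply delete from the complete-data likelihood ratio every unit whose mirror image agrees with its response.

The local constant is small here. At every $\eta_i$ and for either response,
$${\rm var}(S_{{\rm fold},i}\mid y_i)\le-2(\log L_i)''(\eta_i)\tag{3.1}$$
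(Appendix E). The local fraction of missing information is therefore at most $2/3$, in every direction and for every design and dataset.

### 3.2 WHY A BETTER REGRESSION FUNCTION IS NOT ENOUGH

Could a more accurate signed residual do as well? Consider the schemes
$$\tilde Y_i=\{Y_i-\rho_i(\theta)\}/\sigma_i(\theta),\qquad i=1,\dots,n,\tag{3.2}$$
for scalar $\theta$. The functions may depend on all the data. We require only that $\rho_i$ and $\log\sigma_i$ be bounded in absolute value by $n$, and be $n$-Lipschitz, on $[-\log n,0]$.

For large $n$, this class contains the sufficient and ancillary augmentations. It also contains the exact additive and multiplicative direct residuals, the fixed linearizations used by XMY, and their proposed two-piece version.

**Theorem 4.** *Take the intercept-only probit model with a $N(0,1)$ prior and exactly $\lceil\sqrt n\rceil$ positive responses. There is an absolute constant $C$ such that, for all large $n$, every scheme (3.2) has*
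$$1-r\le\epsilon_n:=C(\log n)^3/\sqrt n .$$
*Moreover, take any fixed sequence of $N$ parameter draws, each using any scheme (3.2), with or without redrawing $Y_{\rm mis}$ between them. At stationarity, the correlation between the initial and final values of $\Phi(\theta)$ is at least $1-\sqrt{N\epsilon_n}$.*

Thus ASIS, the interwoven residual sampler of XMY, and every other interweaving of such schemes need at least order $\sqrt n/\log^3n$ draws to bring this correlation down to $1/2$. In the same model, Theorem 2 applies with $\kappa=n+1$. It gives folding a relaxation time of $O(\log n)$ for every response vector.

The obstruction is the truncation point. To follow the center of the latent distribution as $\theta$ changes, a signed residual must move the boundary at zero. Among $n$ latent scores, some lie close enough to that boundary to block the move. Under folding, those few units stay where they are while the others move.

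## 4. REMAINING CHALLENGES

Theorem 2 compares folding with a collapsed sampler that moves along lines. It does not remove slowness caused by posterior dependence among the coordinates of $\theta$. When $p$ is large and little information is missing, a standard block update can be faster. Alternating the two samplers gives a rate no larger than the product of their rates.

The constant $c_0$ produced by our proof is very small, and we have made no attempt to optimize it. The explicit bounds (2.1), (2.5), and (3.1) are more informative numerically. We report no simulations, and running times remain to be compared.

For variance components, Theorem 3 controls only expected local information. A finite-sample analogue of Theorem 2 would need a different argument, since the posterior of $\log\tau$ need not be log-concave. Dependent or vector-valued latent variables are also open. In a Markov model the signs can still be summed out by a forward recursion, but we do not know how much missing information remains.

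## APPENDIX A: PROOF OF THEOREM 1

The bounds involving $S_0$ follow from Jensen's inequality, which also settles $b=0$. Let $b\ne0$ and $ES_b^2<\infty$. Let $p$ be the conditional density of $x=Y-\xi$, let $\psi=\sqrt p$, and let $\chi$ be the odd part of $\psi$. Norms are in $L^2(dx)$. We have
$$S_b=\xi-\eta+x+bp'/p,\qquad S_{\rm fold}=\xi-\eta+E(x\mid|x|),$$
and $x\psi,\psi'\in L^2$.

Since $\{p(u)-p(-u)\}^2\le8\chi(u)^2\{p(u)+p(-u)\}$,
$$E\{E(x\mid|x|)^2\}=\int_0^\infty u^2\frac{\{p(u)-p(-u)\}^2}{p(u)+p(-u)}\,du\le4\|x\chi\|^2.\tag{A.1}$$

The operator $T=x+2b\,d/dx$ exchanges even and odd functions, which are orthogonal. Integration by parts therefore gives
$$E(x+bp'/p)^2=\|T\psi\|^2\ge\|T\chi\|^2=\|x\chi\|^2+4b^2\|\chi'\|^2-2b\|\chi\|^2.$$
The odd Hermite functions have eigenvalues $3,7,\dots$ under $-d^2/dx^2+x^2$. After rescaling, this gives $\lambda\|\chi'\|^2+\lambda^{-1}\|x\chi\|^2\ge3\|\chi\|^2$ for every $\lambda>0$. Taking $\lambda=6|b|$ yields
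$$4b^2\|\chi'\|^2+\tfrac19\|x\chi\|^2\ge2|b|\,\|\chi\|^2 .$$
Hence $\|T\psi\|^2\ge\frac89\|x\chi\|^2$, and (A.1) gives
$$E\{E(x\mid|x|)^2\}\le\tfrac92E(x+bp'/p)^2.$$
For $\xi=\eta$ this is (2.1). Both $E(x\mid|x|)$ and $x+bp'/p$ have mean $EY-\xi$, so (2.2) follows.

For sharpness, take $\eta=0$ and $P(y=\pm1\mid Y)=\{1\pm\epsilon u(Y)\}/2$, with $u$ odd, smooth, and compactly supported. For either response and standard normal $Z$,
$$ES_{\rm fold}^2=\epsilon^2E\{Z^2u(Z)^2\},\qquad ES_1^2=\epsilon^2E\{u'(Z)^2\}+o(\epsilon^2).$$
Let $u$ approach $xe^{x^2/6}$ through smooth even cutoffs. With $W\sim N(0,3)$, the ratio of the two coefficients tends to $EW^4/E(1+W^2/3)^2=27/6=9/2$. ∎

## APPENDIX B: PROOF OF THEOREM 2(a)

**Normalization.** Drop the index, write $\eta,\eta'=m\mp h$, and set
$$k(x)=e^{-(\xi-m)x}g(\xi+x)/g(\xi).$$
This function is log-concave with $k(0)=1$. Since $\xi$ is the mode, $k(x)\le e^{x^2/2}$. For $0<\lambda<1$, concavity gives $\log k(x)\le\lambda^{-1}\log k(\lambda x)\le\lambda x^2/2$. Letting $\lambda\to0$ shows that $k\le1$.

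Let $Z$ be standard normal, and put $\ell=Ek(Z)$ and $\ell_\pm=Ek(Z\pm h)$. Up to a factor free of $x$ and $h$,
$$\phi(\xi+x-m\mp h)\,g(\xi+x)\propto e^{\pm h(\xi-m)}\phi(x\mp h)k(x).$$
Therefore $e^{-D_i}=\sqrt{\ell_+\ell_-}/\ell$. The two densities of $U$ are $a_\pm/\ell_\pm$, where
$$a_\pm(u)=e^{-h^2/2}\phi(u)\{k(u)e^{\pm hu}+k(-u)e^{\mp hu}\},\qquad u>0.$$
Put
$$d=1-e^{-D_i},\qquad \epsilon=1-e^{-h^2/2},\qquad \beta=\int_0^\infty\sqrt{a_+a_-}\,du.$$
Since $B_i=\beta/\sqrt{\ell_+\ell_-}\ge\beta/\ell$ and $d\le D_i$, it suffices to prove $1-\beta/\ell\le10d$.

**Two bounds on $\beta$.** Let $\underline k=\min\{k(u),k(-u)\}$ and $\Delta=|k(u)-k(-u)|$. The braces in $a_\pm$ equal $2\underline k\cosh hu+\Delta e^{\pm hu}$, in some order. By Cauchy–Schwarz, their geometric mean is at least
$$2\underline k\cosh hu+\Delta=\{k(u)+k(-u)\}\cosh hu-\Delta(\cosh hu-1).$$
The left side is at least $k(u)+k(-u)$, so $\beta\ge(1-\epsilon)\ell$.

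On the right side, use $\Delta\le\{1-k(u)\}+\{1-k(-u)\}$. With $\bar\ell=(\ell_++\ell_-)/2$, integration gives
$$\beta\ge\bar\ell-(1-\bar\ell)+(1-\epsilon)(1-\ell)=2\bar\ell-\ell-\epsilon(1-\ell).$$
Because $\bar\ell\ge\sqrt{\ell_+\ell_-}=(1-d)\ell$, the two bounds yield
$$1-\beta/\ell\le\min\{\epsilon,\ 2d+\epsilon(1-\ell)/\ell\}.\tag{B.1}$$

**A lower bound on the curvature.** We claim that
$$2d\ge\epsilon(1-\ell^{3/7}).\tag{B.2}$$
Define
$$J(t)=E\Big\{k\Big(\frac{Z+t}{\sqrt2}\Big)k\Big(\frac{Z-t}{\sqrt2}\Big)\Big\}.$$
This function is even, and it is log-concave by Prékopa's theorem. Rotating a pair of independent standard normals gives $\ell^2=EJ(Z)$ and $\ell_+\ell_-=EJ(Z+\sqrt2h)$. Log-concavity and Jensen's inequality give
$$J(0)=E\{k(Z/\sqrt2)^2\}\ge E\{k(Z)^{\sqrt2}\}\ge\ell^{\sqrt2}.$$
So $j=J/J(0)$ is nonincreasing on $[0,\infty)$, and $w:=Ej(Z)\le\ell^{2-\sqrt2}$.

The variable $(Z+\sqrt2h)^2$ is distributed as $\chi^2_{1+2K}$, where $K$ is Poisson with mean $h^2$. Monotonicity of $j$ gives
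$$Ej(Z+\sqrt2h)\le e^{-h^2}w+(1-e^{-h^2})Ej(\chi_3).$$
For nonzero $z\in\mathbb R^3$, log-concavity gives $j(z_l)\ge j(|z|)^{|z_l|/|z|}$. Since $\sum_l|z_l|\le\sqrt3|z|$ and $j\le1$, we obtain $j(|z|)\le\prod_lj(z_l)^{1/\sqrt3}$. Independence and Jensen's inequality then give $Ej(\chi_3)\le w^{\sqrt3}$. Therefore
$$(1-d)^2=\frac{Ej(Z+\sqrt2h)}{w}\le1-(1-e^{-h^2})(1-w^{\sqrt3-1}).$$
Now $1-e^{-h^2}\ge\epsilon$ and $(2-\sqrt2)(\sqrt3-1)=0.4288\ldots>3/7$. This proves (B.2).

**Conclusion.** If $\ell\le7/12$, then $\ell^{3/7}\le4/5$, and (B.2) gives $\epsilon\le10d$. If $\ell>7/12$, use $1-\ell^{3/7}\ge\frac37(1-\ell)$ in (B.2) to get $\epsilon(1-\ell)/\ell\le8d$. In both cases (B.1) is at most $10d$. Inequality (2.5) now follows from (1.5). ∎

## APPENDIX C: PROOF OF THEOREM 2(b)

The numerator of (1.2), for either sampler, is an average over directions and lines. It therefore suffices to show on each line that
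$${\rm var}_\pi f\le C\log(2+\kappa)\,\mathcal E,\qquad \mathcal E=\tfrac12\iint\pi(t)q(t'-t)\alpha_{\rm fold}(t,t')\{f(t)-f(t')\}^2dt\,dt'.$$
Here $\pi\propto e^{-V}$ is the posterior restricted to the line, and we drop the subscript $v$.

Since $-(\log L_i)''=1-{\rm var}(Y_i\mid\eta_i,y_i)\le1$, we have $0\le V''\le\Lambda$. Shift so that $\min V=V(0)=0$. Convexity of $V_0$ gives
$$D(t,t')\le\tfrac12\{V(t)+V(t')\}-V\{(t+t')/2\}.$$

Put $c=1/40$, $\delta_0=\sqrt{2c/\Lambda}$, and $H=\log(1+4\sqrt\kappa)\le2\log(2+\kappa)$. When $D\le c$, (2.5) gives $\pi(t)\alpha_{\rm fold}\ge\frac14\min\{\pi(t),\pi(t')\}$. Hence
$$\mathcal E\ge\tfrac18\iint_{D\le c}q(t'-t)\min\{\pi(t),\pi(t')\}\{f(t)-f(t')\}^2dt\,dt'.\tag{C.1}$$
From (2.4) and $\Lambda^{-1/2}=\sqrt{20}\,\delta_0$,
$$q(\delta)\ge\frac1{11H\rho}\quad\text{whenever }|\delta|\le\rho\text{ and }\delta_0\le\rho\le4s.\tag{C.2}$$

**The center.** The interval $I=\{V\le c\}=[t_-,t_+]$ contains $[-\delta_0,\delta_0]$. A density with maximum $\pi(0)$ has variance at least $1/\{12\pi(0)^2\}$. Thus
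$$|I|\le e^c/\pi(0)\le e^c\sqrt{12}\,s<4s .$$
Subtract a constant from $f$ so that $\int_If\,dt=0$. On $I\times I$ we have $D\le c$. Jensen's inequality, (C.1), and (C.2) give
$$\int_If^2\pi\le\int_I\frac{\pi(t)}{|I|}\int_I\{f(t)-f(t')\}^2dt'dt\le88e^cH\mathcal E.\tag{C.3}$$

**The tails.** For $t>t_+$, let $\rho_1(t)\in(0,t)$ solve $V(t)-V(t-\rho_1)=c$, and put $\rho=\max(\rho_1,\delta_0)$. By convexity, $\rho$ is nonincreasing and at most $t_+$. Let
$$W_t=[t-\rho(t),\,t-\rho(t)/2]\subset(0,\infty),$$
and define $W_t$ symmetrically for $t<t_-$.

For $t'\in W_t$, convexity gives $\pi(t)\le e^{-c/2}\pi(t')$. Also $D\le c/2$ if $\rho=\rho_1$, and $D\le\Lambda\delta_0^2/8=c/4$ if $\rho=\delta_0$. So (C.1) and (C.2) give
$$\int_{I^c}\frac{\pi(t)}{|W_t|}\int_{W_t}\{f(t)-f(t')\}^2dt'dt\le88H\mathcal E.\tag{C.4}$$

Fix $t'>0$ such that $G=\{t>t_+:t'\in W_t\}$ is nonempty, and let $a=\sup G-t'$. Because $\rho$ is nonincreasing, $\rho(t)\ge a$ for all $t\in G$. Hence $G\subset t'+[a/2,a]$ and $\int_G|W_t|^{-1}dt\le1$. The same holds on the left. By Fubini's theorem,
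$$\int_{I^c}\frac{\pi(t)}{|W_t|}\int_{W_t}f(t')^2dt'dt\le e^{-c/2}\int f^2\pi.\tag{C.5}$$

In (C.4) we have used that each unordered pair $\{t,t'\}$ appears twice in (C.1), which offsets $|W_t|=\rho/2$.

**Conclusion.** The triangle inequality in $L^2$, with (C.3)–(C.5), yields
$$\|f\|_\pi\le2\sqrt{88e^cH\mathcal E}+e^{-c/4}\|f\|_\pi .$$
Rearranging gives ${\rm var}_\pi f\le\|f\|_\pi^2\le CH\mathcal E$ for an absolute constant $C$. ∎

## APPENDIX D: PROOF OF THEOREM 3

Take $\eta=0$, and write $f=e^{-F}$ and $S=F'$. Let $x_0$ be a mode of $f$, let $f_{\max}=f(x_0)$, and suppose $F''\le S^2/2+A$ with $A\geq0$. Expectations are under $f$, and constants depend only on $F$.

For compactly supported $u$, integration by parts gives
$$ES^2u^2=EF''u^2+2ESuu'\le\tfrac34ES^2u^2+AEu^2+4Eu'^2.$$
Thus $ES^2u^2\le4AEu^2+16Eu'^2$. By cutoff, this extends to all locally absolutely continuous $u$. In particular, $I_0=ES^2<\infty$.

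By log-concavity, the tail mass beyond $x$, on the side away from $x_0$, is at most $f(x)/f_{\max}$. If $u(x_0)=0$, this gives $Eu^2\le2E|uu'|/f_{\max}$. Applying Cauchy–Schwarz, first to truncations of $u$, we obtain $Eu^2\le4Eu'^2/f_{\max}^2$. Hence
$$E(1+S^2)u^2\le CEu'^2\qquad\text{when }u(x_0)=0.\tag{D.1}$$

Write $g_y(x)=p(y\mid x)$ and $u_y=\sqrt{g_y}-\sqrt{g_y(x_0)}$, so that $I_1=4\int Eu_y'^2\,dy$. Jensen's inequality gives $I_{\rm fold}\le I_0$. If $I_1=\infty$, then $I_b=\infty$ for all $b\ne0$, and we are done. Assume $I_1<\infty$.

The measures $\nu_\pm(dx)=S_\pm f\,dx$ both have mass $f_{\max}$. For $S(x)>0>S(x^*)$, the law of $(\{x,x^*\},y)$ is
$$(g/S+g^*/|S^*|)\,\nu_+(dx)\,\nu_-(dx^*)\,dy/f_{\max},$$
where stars denote evaluation at $x^*$. The score is $(g-g^*)/(g/S+g^*/|S^*|)$, and unpaired values have score zero. By Cauchy–Schwarz,
$$\frac{(g-g^*)^2}{g/S+g^*/|S^*|}\le(u_y-u_y^*)^2(S+|S^*|).$$
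Integrating and using (D.1),
$$I_{\rm fold}\le2\int E\{u_y^2(S^2+I_0|S|/f_{\max})\}\,dy\le C'I_1.$$

The scores $S$ and $g_y'/g_y$ are uncorrelated, because the latter has conditional mean zero given $x$. Therefore
$$I_b=(1-b)^2I_0+b^2I_1\ge\tfrac12\min(I_0,I_1).$$
The theorem follows with $C_F=2\max(1,C')$. ∎

## APPENDIX E: PROOFS FOR PROBIT REGRESSION

**Proof of (3.1).** Let $t=y\eta$ and $M=\phi(t)/\Phi(t)$. The observed information is $M(t+M)$, which decreases in $t$ (Sampford 1953).

For $t\le0$, folding discards nothing. The missing information is $1-M(t+M)$, and $M(t+M)\ge2/\pi$, so (3.1) holds.

For $t>0$, the folded score is, up to sign, $Z1\{Z>t\}$ with $Z$ standard normal conditioned on $Z>-t$. Its variance is $tM+\Phi(-t)/\Phi(t)-M^2$. So (3.1) reduces to
$$\Phi(-t)/\phi(t)\le t+3M.$$
For $t\ge1$, the left side is at most $1/t\le t$. For $0<t<1$, it is at most $\sqrt{\pi/2}<1.26$, while $(t+M)+2M\ge M(0)+2M(1)>1.37$. ∎

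**Proof of Theorem 4.** Here $c$ and $C$ denote positive absolute constants, and $n$ is large. The posterior law of $\Phi(\theta)$ is Beta$(\lceil\sqrt n\rceil+1,\,n-\lceil\sqrt n\rceil+1)$, whose variance is of order $n^{-3/2}$. We construct an estimator $\hat\theta(\tilde Y_{\rm mis})$ such that
$$E\{\Phi(\hat\theta)-\Phi(\theta)\}^2\le C(\log n)^3/n^2.\tag{E.1}$$
By (1.2), this proves the first assertion.

Let $W=\{\theta:\frac12n^{-1/2}\le\Phi(\theta)\le2n^{-1/2}\}$. Binomial tail bounds give $\pi(W^c)\le2e^{-c\sqrt n}$. The interval $W$ has length at most one and lies in $[-\log n,0]$. On $W$, the quantity $t=-\theta$ is of order $\sqrt{\log n}$, and $\phi(t)$ is of order $\sqrt{(\log n)/n}$. We use only the units with negative responses, of which there are at least $n/2$.

*Separating two parameter values.* Fix such a unit and $\theta,\theta'\in W$. Put $t'=-\theta'$ and $\delta=|\theta-\theta'|$. Transform $\tilde Y_i$ to $\sigma_i(\theta)\tilde Y_i+\rho_i(\theta)-\theta$. Under $\theta$, the result is $N(0,1)$ truncated above at $t$. Under $\theta'$, it is $N(a,\sigma^2)$ truncated above at $t''=a+\sigma t'$, where
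$$\sigma=\sigma_i(\theta)/\sigma_i(\theta'),\qquad a=\sigma\{\theta'-\rho_i(\theta')\}-\{\theta-\rho_i(\theta)\}.$$
Let $e=|a|+|\sigma-1|$, and let $B$ be the affinity between these two laws.

Suppose first that $e\le\delta/(2t')$. Then $|t''-t|\ge\delta/2$ and $\sigma\in[1/2,3/2]$. The law with the larger endpoint puts mass at least $\frac13\delta\min\{\phi(t),\phi(t')\}$ outside the support of the other. Hence $1-B\ge c\delta\sqrt{(\log n)/n}$.

Suppose next that $e>\delta/(2t')$. If $t''<1$, only the first law charges $(1,2)$, so $1-B\ge c$. Otherwise, the log density ratio on $[-1,1]$ is
$$Q(x)=q_0+a\sigma^{-2}x+\tfrac12(1-\sigma^{-2})x^2 .$$
At least one of its nonconstant coefficients has absolute value at least $c\min(e,1)$. Since all norms on quadratics are equivalent,
$$1-B\ge\frac{\phi(1)}2\int_{-1}^1(1-e^{Q/2})^2dx\ge c\,\frac{\int_{-1}^1Q^2dx}{\max(1,\sup_{[-1,1]}Q^2)}\ge c\min(e,1)^2\ge\frac{c\delta^2}{\log n}.$$

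Set $\delta_n=K(\log n)/\sqrt n$ with $K\ge1$. In all cases, $\delta\ge\delta_n$ implies $1-B\ge cK(\log n)/n$. For a large absolute $K$, the product of the affinities over the negative units is then at most $n^{-10}$.

*The estimator.* Let $\hat\theta$ maximize the likelihood of these units' residuals over a grid in $W$ with spacing $n^{-7}$. The probability that one likelihood is at least the true one is bounded by their affinity. For $\theta$ on the grid, a union bound therefore gives $P(|\hat\theta-\theta|\ge\delta_n)\le2n^{-3}$.

For any point of $W$ and its nearest grid point, the assumptions on (3.2) give $e\le Cn^{-5}$. The total variation distance for one unit is at most $C(e+|t''-t|)\le Cn^{-5}\sqrt{\log n}$. For all units together it is at most $Cn^{-3}$. Thus, uniformly on $W$,
$$P(|\hat\theta-\theta|>2\delta_n)\le Cn^{-3}.$$
The left side of (E.1) is consequently at most $4\delta_n^2\sup_W\phi^2+Cn^{-3}+\pi(W^c)$. This proves (E.1).

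*Interweaving.* Work in $L^2$ of the joint posterior of $(\theta,Y_{\rm mis})$, and let $f$ be $\Phi(\theta)$ standardized. Each parameter draw acts as an orthogonal projection $P$ with $\|f-Pf\|^2\le\epsilon_n$. Redrawing $Y_{\rm mis}$ is an orthogonal projection that fixes $f$. For any orthogonal projection $P$ and any $h$,
$$\|f-Ph\|^2=\|f-Pf\|^2+\|P(f-h)\|^2\le\|f-Pf\|^2+\|f-h\|^2.$$
By induction, the product $T$ of all the steps satisfies $\|f-Tf\|^2\le N\epsilon_n$. Hence $\langle f,Tf\rangle\ge1-\sqrt{N\epsilon_n}$. ∎
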